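# Refutability by Variable-Eliminating Cutting Planes Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting planes become incomplete if every linear combination must eliminate a variable and division is only by the gcd of the coefficients. We ask whether one can recognize the problems that these two rules still refute.

We prove that this is undecidable for problems in three 0-1 variables, whereas it is decidable for bounded problems in two variables. It is also undecidable for 0-1 problems with two variables per constraint, with coefficients built from any three given primes.

With two variables per constraint and coefficients that are, up to sign, powers of a single integer, the rules are complete for finite problems, with or without bounds.

## 1 Introduction

A basic way of reasoning about integer linear constraints is to add multiples of two of them so that a variable disappears, divide the result by the gcd of its coefficients, and round the right-hand side. This is Fourier–Motzkin elimination with integer tightening. It is the first stage of the Omega test [11], and it is how IntSat [10] obtains new constraints.

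Bezem and Nieuwenhuis [2] prove the completeness of several restricted cutting-plane systems, all of which retain some combinations that eliminate nothing. Their Example 1 shows that such steps are necessary: it writes four unsatisfiable binary clauses with coefficients ±2 and ±3, and this blocks every variable-eliminating refutation.

The example suggests a further question. *Can one tell, for a given problem, whether non-eliminating steps are needed?* For 0-1 problems one might expect a finite search to settle this, since there are finitely many assignments and so finitely many inequivalent constraints. But equivalent constraints behave differently under the rules, and a variable can be eliminated and reintroduced any number of times.

We show that the answer is no. There is a fixed set of constraints in three 0-1 variables such that, after adding one constraint $2x+mt\ge1$, refutability is undecidable as a function of $m$ (Theorem 1). Thus shortest refutations have no computable length bound, although one non-eliminating step gives refutations of constant length. Undecidability also holds in the class to which the example of [2] belongs, binary clauses with non-standard coefficients (Theorem 2). For constraints with at most two variables we then determine which sets of primes may occur in the coefficients without loss of completeness: exactly those with at most one element (Theorem 3 and Corollary 2). To our knowledge these results are new.

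Section 3 contains the undecidability proofs and Section 4 the completeness proof. Section 5 gives counterexamples, and Sections 6 and 7 cover earlier work and open cases.

## 2 Basic definitions and notation

Variables range over $\mathbb Z$. A *constraint* is an inequality $p\ge c$, where $p$ is a homogeneous linear polynomial with integer coefficients and $c\in\mathbb Z$. A *contradiction* is a constraint $0\ge c$ with $c>0$. A set of constraints is *bounded* if it contains a lower and an upper bound for each variable. It is a *0-1 problem* if it contains $x\ge0$ and $-x\ge-1$ for each variable $x$. We study the rules

$$\textsf{VE Combine}:\ \frac{p\ge c\qquad q\ge d}{\alpha p+\beta q\ge \alpha c+\beta d}\qquad\qquad \textsf{Divide}:\ \frac{p\ge c}{p/\gamma\ge\lceil c/\gamma\rceil}$$

In VE Combine, $\alpha$ and $\beta$ are positive integers, and some variable that occurs in both premises must have coefficient 0 in the conclusion. In Divide, $p\ne0$ and $\gamma$ is the gcd of its coefficients. There is no ordering restriction, and premises can be reused. A set is *refutable* if these two rules derive a contradiction from it.

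The *reduced form* of a constraint is the result of Divide, or the constraint itself if $p=0$. The *cut* of two constraints on a variable is the reduced form of the VE Combine that eliminates this variable with the smallest factors. The *closure* $S^*$ is the least set that contains the reduced forms of the members of $S$ and is closed under cuts. We say that $p'\ge c'$ *dominates* $p\ge c$ if $p=\lambda p'$ and $c\le\lambda c'$ for some rational $\lambda>0$.

**Lemma 1.** *Every constraint derivable from $S$ in $k$ steps is dominated by a member of $S^*$ obtained with at most $k$ cuts. In particular, $S$ is refutable iff $S^*$ contains a contradiction.*

*Proof.* Use induction on the derivation. If the premises of a VE Combine are replaced by constraints that dominate them, then their cut on the same variable dominates the old conclusion. A reduced constraint that dominates $C$ also dominates the reduced form of $C$, since its right-hand side is an integer. □

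In a 0-1 problem the *literals* are the expressions $x$ and $\bar x=1-x$. Each constraint can be written uniquely as
$$a_1\ell_1+\dots+a_k\ell_k\ge\delta,$$
with literals on distinct variables, positive *weights* $a_i$ and *degree* $\delta$. Divide acts on this form by dividing the weights and the degree by the gcd and rounding the degree up.

The constraint is *trivial* if $\delta\le0$. In particular, the 0-1 bounds are trivial. It is a *clause* if $\delta>0$ and $\delta\le a_i$ for all $i$. It is then equivalent over $\{0,1\}$ to $\ell_1\vee\dots\vee\ell_k$, and the *strength* of $\ell_i$ is $\delta/a_i$. Two constraints *clash* on $x$ if one contains $x$ and the other $\bar x$.

**Lemma 2.** *Consider a cut whose premises are clauses or trivial. Its conclusion is trivial unless both premises are clauses, they clash on only one variable, and the strengths of the two clashing literals add up to more than 1. In that case the conclusion is a clause.*

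*Proof.* Scale the premises so that both eliminated literals have weight $w$, and let their degrees be $\delta\ge\delta'$. Then $w\ge\delta$. The degree of the sum is $\delta+\delta'-w$, minus the smaller of the two weights for each further clash.

This is at most 0 if $\delta'\le0$. If $\delta'>0$, all weights are at least $\delta'$, so a further clash also makes it at most 0. Otherwise the degree is $\delta+\delta'-w\le\delta'$, which is positive iff $\delta/w+\delta'/w>1$. Finally, Divide maps clauses to clauses and trivial constraints to trivial ones. □

We omit "$\ge1$" from clauses of degree 1. In such a clause, a literal of weight 1 is called a *head*. By Lemma 2, the non-trivial cuts between clauses of degree 1 are exactly the inferences
$$\frac{\ell+A\qquad b\bar\ell+B}{bA+B}\qquad\text{where $A$ and $B$ do not clash,}\tag{1}$$
followed by division of the weights by their gcd. A non-empty clause of degree 1 is *locked* if its reduced form has no head. For two literals, this means that neither weight divides the other.

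## 3 Undecidability for 0-1 problems

Both reductions start from a variant of Conway's generalized Collatz maps [4]. We need some control over the slopes, so we include the construction.

**Lemma 3.** *There are an odd integer $P\ge105$, a proper subset $H$ of $\{1,\dots,P\}$ containing 1 and 2, and integers $b_i,e_i$ for $1\le i\le P$, with the following properties.*

1. *If $i\in H$, then $b_i=0$ and $e_i=1$.*
2. *If $i\notin H$, then $P<b_i<2P$, $e_i>i$, and every prime factor of $b_i$ divides $P$.*
3. *Put $g(Pj+i)=b_ij+e_i$ for $j\ge0$ and $1\le i\le P$, and call $n$ halting if its orbit under $g$ contains 1. Then the set of halting numbers is undecidable.*

*Proof.* There is a two-counter machine whose halting is undecidable as a function of the initial counter values [9, Ch. 14]. We assign a prime $q_s>7$ to each state $s$, and code a configuration with counters $c,d$ by $q_s3^c5^d7^h$, where $h$ is arbitrary. A transition from $s$ to $s'$ is performed by multiplying by $\gamma q_{s'}/q_s$, with $\gamma\in\{7/5,\,7/3,\,7,\,21,\,35\}$.

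Split each transition into six steps, using five new states. The first step does the test and contributes the factor $\gamma$, and the others only change the state. By the prime number theorem, for large $Q$ we can choose distinct primes that are within 1% of $Q$ for the old states, and within 1% of $Q\gamma^{k/6-1}$ for the $k$th new state of a transition. Each step then multiplies the code by a ratio within 3% of $\gamma^{1/6}$. Since $1.05<\gamma^{1/6}<1.81$, this ratio lies strictly between 1 and 2.

Let $P$ be 105 times the product of the state primes. Suppose that exactly one state prime divides $i$ and that its state is not the halting state. Then $i$ determines the ratio $\rho_i$ of the next step, and the denominator of $\rho_i$ divides both $i$ and $P$. Put $b_i=\rho_iP$ and $e_i=\rho_ii$, so that $g(n)=\rho_in$ for $n\equiv i\pmod P$. Put all other $i$ in $H$. The code of a configuration is halting iff the machine halts from it. □

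Note that 1 and 2 are halting, and that $g(n)=1$ or $g(n)>n$ for every $n$.

Our first reduction stores a number in the weight of a literal $t$. A cut applies an affine map to this number, and Divide tests a congruence. If the test succeeds, rounding makes the other literal strong enough for the next step. If it fails, the clause is of no further use.

**Theorem 1.** *There is a finite 0-1 problem $U$ in three variables $x,y,t$ such that it is undecidable, given a positive integer $m$, whether $U\cup\{2x+mt\ge1\}$ is refutable.*

*Proof.* By Bertrand's postulate there is a prime $L$ with $P<L<2P-2$. It divides no $b_h$ with $h\notin H$. For an odd integer $N$ and $h\notin H$, put
$$f_h=2LP-(L-P)h,\qquad f'_h=LN\,\frac{b_h-P}{2}+L(e_h-2P)-b_hh .$$
These are integers, and $f_h\ge LP$. Since $b_h>P$, we can fix a positive odd $N$ such that all $f'_h\ge2L$. Let $U$ consist of the bounds and the following reduced clauses:

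$$\begin{array}{lll}
R_h:& L\bar x+Py+f_ht\ge (L+1)/2 & (h\notin H)\\
R'_h:& b_h\bar y+Lx+f'_ht\ge (b_h+1)/2 & (h\notin H)\\
E_h:& 8\bar x+Py+8(2P-h)t\ge5 & (h\in H)\\
K:& L\bar y+(L+1)t\\
T,\,T':& 2x+3\bar t,\qquad 2\bar x+3\bar t .
\end{array}$$

For $n=Pj+i\ge P(N+4)$, with $1\le i\le P$, define
$$X(n)=2x+\bigl(2n-P(N+4)\bigr)t,\qquad Y(n)=2y+(2Lj+2i-LN)t .$$
In both clauses the weight of $t$ is odd and at least 3. We show that $U\cup\{X(n)\}$ is refutable iff $n$ is halting.

Call a clause $\alpha x+\beta t$ or $\alpha y+\beta t$ *spent* if $\alpha,\beta\ge3$. We first compute three combinations, each of which has degree 1:

$$\begin{array}{ll}
L\cdot X(n)+2\cdot R_h:& 2Py+\bigl(P(2Lj+2h-LN)+2L(i-h)\bigr)t\\
b_h\cdot Y(n)+2\cdot R'_h:& 2Lx+\bigl(L(2(b_hj+e_h)-P(N+4))+2b_h(i-h)\bigr)t\\
4\cdot X(n)+E_h:& Py+\bigl(8(n-h)-4PN\bigr)t .
\end{array}$$

If $h=i$, their reduced forms are $Y(n)$, $X(g(n))$, and a clause $y+\beta t$, respectively.

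If $h\ne i$, the weight of $t$ is not divisible by $P$, $L$ and $P$, respectively. This weight is odd in the first two lines. It exceeds the other weight in all three, because it is at least $2f_h$, $2f'_h$ and $8P$, respectively. As $P$ and $L$ are odd, all three reduced forms are spent.

Suppose that $n$ is halting. We derive $X(n),Y(n),X(g(n)),\dots$ until the argument has its residue in $H$, and then a clause $y+\beta t$. Its cut with $K$ is $t$. From $T$ and $T'$ we then get $x$ and $\bar x$, and hence a contradiction.

Suppose that $n$ is not halting. Let $\mathcal F$ consist of $U$, the trivial constraints, the spent clauses, and the clauses $X(n')$ and $Y(n')$ for all non-halting $n'\ge P(N+4)$. It contains no contradiction, so it suffices to show that it is closed under cuts. We apply Lemma 2 to each variable.

A) *Cuts on $t$.* The strength of $\bar t$ is always $1/3$ and that of $t$ is at most $1/2$. All these cuts are trivial.

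B) *Cuts on $x$.* The cut of $T$ and $T'$ is trivial, since the strengths add up to 1. Every other clause of $\mathcal F$ contains $t$, so it has a further clash with $T$ and $T'$. What remains are cuts of $R_h$ or $E_h$, where $\bar x$ has strength at most $2/3$, with a clause containing $x$.

- B1) With $R'_k$ there is a further clash on $y$.
- B2) In a spent clause, $x$ has strength at most $1/3$, so the cut is trivial.
- B3) With $X(n')$ the cut is $Y(n')$ or spent, because the residue of $n'$ is not in $H$.

C) *Cuts on $y$.* The literal $\bar y$ occurs in $K$ and in the clauses $R'_h$.

- C1) In $K$ it has strength $1/L$, while $y$ always has strength at most $1-1/P$. These cuts are trivial.
- C2) In $R'_h$ it has strength at most $2/3$, so cuts with spent clauses are trivial. With $R_k$ or $E_k$ there is a further clash on $x$. With $Y(n')$ the cut is spent or is $X(g(n'))$, and $g(n')$ is again non-halting. □

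**Corollary 1.** *No computable function of $m$ bounds the length of the shortest refutation of the refutable sets $U\cup\{2x+mt\ge1\}$. However, each of these sets, refutable or not, yields a contradiction with one non-eliminating combination, one Divide and six cuts.*

*Proof.* By Lemma 1, a computable bound would reduce refutability to a finite search.

For the second claim, add $\bar t\ge0$ to $T$ and Divide, obtaining $x+2\bar t$. A cut with $T'$ gives $\bar t$. Cuts of $\bar t$ with $2x+mt$ and with $K$ give $x$ and $\bar y$. Three more cuts turn any $R_h$ into a contradiction. □

The proof of Theorem 1 needs the third literal in $R_h$ and $R'_h$ to supply additive constants. With two literals per clause, a cut between distinct pairs of variables only multiplies the ratios of the weights. We therefore store numbers in the exponents of primes.

One round of the next simulation takes a clause $w+Kw'$ and multiplies the weight of $w$ by a number $\rho$ from a prescribed family. The clause survives only if $K\mid\rho$, and it then becomes $w'+(\rho/K)w$. The choice of $\rho$ guesses the stored number and its image under $g$. One round checks that the guess is not too small, and the next checks that it was not too large.

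**Theorem 2.** *Let $\pi_0,\pi_1,\pi_2$ be distinct primes. There is a finite 0-1 problem $V$, with at most two variables per constraint and with no other prime dividing a non-zero coefficient, for which the following is undecidable: given $n$, is $V\cup\{w_0+\pi_0^{2n}w_2\ge1\}$ refutable? Here $w_0,w_2$ are two of the variables of $V$.*

*Proof.* Indices $f$ are taken modulo 3. In a clause with index $f$ we write $(p,q,r)$ for $(\pi_f,\pi_{f+1},\pi_{f+2})$. Besides the bounds, $V$ contains the following clauses of degree 1, for all $f$ and all $1\le i\le P$:

$$\begin{array}{ll}
G_f:& r\bar w_f+pq\,u_f\\
M_f,\ M'_f:& r\bar w_{f-1}+pq\,y_f,\qquad q\bar y_f+rw_{f+1}\\
F_f:& \bar u_f+r^2p^3w_f\\
\text{seed}:& v_{f,i}+rp^{2i}q^{2e_i-1}w_f\\
\text{loop}:& p^{2P+1}q^{2b_i}\bar v_{f,i}+rv'_{f,i},\qquad r\bar v'_{f,i}+pv_{f,i}\\
\text{exit}:& r\bar v'_{f,i}+p\bar u_f .
\end{array}$$

For $f=0$ only, it also contains $Z=r\bar w_0+pq\,z$ and $Z'=r\bar w_0+pq\,\bar z$. All these clauses are locked, except for $F_f$ and the seeds.

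Put $N_f(k)=p^{2k}q^{2g(k)-1}$. For $k\equiv i\pmod P$ we have $N_f(k+P)=p^{2P}q^{2b_i}N_f(k)$. Starting from a seed, the two loop clauses therefore produce, alternately,
$$v_{f,i}+rN_f(k)w_f\quad\text{and}\quad v'_{f,i}+pN_f(k+P)w_f\qquad(k=i,\ i+P,\ \dots).\tag{2}$$
Cuts with the exit clauses give exactly the clauses
$$O_f(k)=\bar u_f+rN_f(k)w_f\qquad(k>P).$$

For $h\ge0$ and $k\ge1$ define

$$\begin{array}{l}
A_f(h,k)=w_f+r^{2h}p^{2k}w_{f-1},\\
B_f(h,k)=w_{f-1}+p^{2h+1}q^{2k}w_f,\\
C_f(h,k)=y_f+rp^{2h}q^{2k-1}w_f .
\end{array}$$

The cut of $B_f(h,k)$ with $M_f$ is $C_f(h,k)$. The cut of $C_f(h,k)$ with $M'_f$ is $A_{f+1}(h,k)$.

Next, take a clause $w_f+Kw_e$ with $e\ne f$. Cut it with $G_f$, and cut the result with $O_f(k')$ or with $F_f$. By (1) we obtain the reduced form of
$$\rho\,w_f+Kw_e,\qquad\text{where }\rho=p^{2k'+1}q^{2g(k')}\ \text{ or }\ \rho=p^4qr,\text{ respectively.}\tag{3}$$

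The added constraint is $A_0(0,n)$. For $n>P$ we show that the resulting set is refutable iff $n$ is halting.

Suppose that $n$ is halting. For $k>P$, (3) with $k'=k$ takes $A_f(0,k)$ to $B_f(0,g(k))$, from which we get $A_{f+1}(0,g(k))$. So we eventually derive $A_f(0,1)$ for some $f$. Now (3) with $F_f$ gives $w_{f-1}+p^2qr\,w_f$. Cuts with $M_f$, $M'_f$, $M_{f+2}$ and $M'_{f+2}$ give, in turn,
$$y_f+pr^2w_f,\qquad w_{f+1}+pqr\,w_f,\qquad y_{f+2}+q^2w_f,\qquad w_f .$$
From the single literal $w_f$, the clauses $M$ and $M'$ yield all of $w_0,w_1,w_2$. Then $Z$ and $Z'$ yield a contradiction.

Suppose that $n$ is not halting. Call $(h,k)$ *safe* if $h>0$ or $k$ is non-halting. Let $\mathcal F$ consist of:

- $V$, the trivial constraints, the clauses (2), and the clauses $O_f(k)$;
- the clauses $A_f(h,k)$, $B_f(h,k)$ and $C_f(h,k)$ for safe $(h,k)$;
- the cuts of $G_f$ with these clauses $A_f$ and $B_{f+1}$;
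- all reduced locked clauses whose literals are among the $w_f$, the $y_f$, $z$ and $\bar z$.

The weight $K$ of the second literal has the form $r^{2h}p^{2k}$ in $A_f$. It has the form $q^{2h+1}r^{2k}$ in $B_{f+1}$, where $p,q,r$ still refer to the index $f$. In both cases $pq\nmid K$, so $pq\,u_f+rKw_e$ is locked. Thus the clauses of the third kind are locked, and the only heads in $\mathcal F$ are $v_{f,i}$, $v'_{f,i}$, $y_f$, $w_f$ and $\bar u_f$. By (1), closure under cuts can be checked head by head.

A) *Heads $v_{f,i}$ and $v'_{f,i}$.* Their complements occur only in the loop and exit clauses. The cuts are clauses (2) and clauses $O_f(k)$.

B) *Head $y_f$.* Its complement occurs only in $M'_f$. The cut is a clause $A_{f+1}$ with the same safe pair.

C) *Head $w_f$,* in $A_f$ or $B_{f+1}$. Its complement occurs in $G_f$, in $M_{f+1}$ and, if $f=0$, in $Z$ and $Z'$. The cuts with $G_f$ are in $\mathcal F$ by definition. Those with $Z$ and $Z'$ have the same weights, so they are locked. The cut of $B_{f+1}$ with $M_{f+1}$ is a clause $C_{f+1}$ with the same safe pair. The cut of $A_f$ with $M_{f+1}$ is the reduced form of $qr\,y_{f+1}+pKw_{f-1}$, which is locked because $q\nmid K$.

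D) *Head $\bar u_f$,* in $O_f(k')$ or $F_f$. Its complement occurs in $G_f$ and in clauses of the third kind. With $G_f$ there is a further clash on $w_f$, so the cut is trivial. Otherwise the cut is the reduced form of (3). We have $\rho\nmid K$, since $pq\mid\rho$. Hence the cut is locked unless $K\mid\rho$.

Assume that $K\mid\rho$. As $r^2\nmid\rho$, the weight $K$ comes from a clause $A_f(0,k)$. By safety, $k$ is non-halting. In particular $k\ge3$, which excludes $\rho=p^4qr$. It follows that $k\le k'$ and that the cut is $B_f(k'-k,\,g(k'))$. This pair is safe, because either $k'-k>0$, or $g(k')=g(k)$ is non-halting.

So $\mathcal F$ is closed under cuts, and it contains no contradiction. □

We add some comments on the two theorems.

1. Three variables are the minimum for bounded problems. With two variables, every cut has at most one variable. By domination it suffices to keep the best bounds found so far, and these can improve only finitely often before they cross. So refutability is decidable.

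2. All sets in the two reductions are infeasible. For Theorem 1 this is part of Corollary 1. For Theorem 2, the added clause makes some $w_f$ true, the clauses $M$ and $M'$ then make $w_0$ true, and $Z$ or $Z'$ fails. The sets of Theorem 2 are 2-SAT instances, so their infeasibility can be verified in linear time [1].

3. Theorem 2 also holds with all coefficients taken from a fixed finite set, if the number of variables may grow. With $f=0$, replace $A_0(0,n)$ by $s_1+p^2w_2$ and the locked clauses $r\bar s_k+ps'_k$ and $p^3\bar s'_k+rs_{k+1}$ for $1\le k<n$. Here $s_n$ is $w_0$ and the other $s_k,s'_k$ are new. The only new non-trivial cuts run along this chain, and they end in $A_0(0,n)$.

## 4 Completeness for a single base

We now return to variables over $\mathbb Z$. The next result shows that Theorem 2 cannot hold with one prime. The case of unit coefficients is due to Jaffar, Maher, Stuckey and Yap [6].

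**Theorem 3.** *Let $b\ge2$ be an integer. Let $S$ be a finite set of constraints, each with at most two variables, whose non-zero coefficients have the form $\pm b^k$ with $k\ge0$. If $S$ is infeasible, then it is refutable.*

*Proof.* Every two-variable constraint in $S^*$ has coefficients $\pm1$ and $\pm b^k$, since cuts preserve this form.

We use the following familiar fact [11]. Fix integer values for the variables other than $x$, and take two constraints in which $x$ has opposite signs.

(∗) If their cut on $x$ holds, then they have a common real solution for $x$. If, in addition, $x$ has coefficient $\pm1$ in one of them, then they have a common integer solution.

Also, a family of lower and upper bounds for $x$ has an integer solution if it is finite or bounded and each pair of opposite bounds has one.

First let $S$ be bounded, and assume that $S^*$ contains no contradiction. We construct a solution $M$.

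Each variable $x$ has best bounds $l_x\le u_x$ in $S^*$. Its *range* is $u_x-l_x$. Its *literals* are now $x-l_x$ and $u_x-x$, each the complement of the other. We write $W_\ell$ for the range of the variable of $\ell$. A two-variable constraint of $S^*$ reads $a\ell+a'\ell'\ge\delta$, with $a,a'>0$. Cutting it with a best bound cannot give a better bound for the other variable, and so
$$\delta\le aW_\ell\qquad\text{and}\qquad\delta\le a'W_{\ell'}.\tag{4}$$

We assign the variables in order of non-decreasing range, always satisfying the constraints of $S^*$ on the assigned variables.

A) *Range 0.* There is only one value. By (4), the constraints containing such a variable hold throughout the box given by the best bounds.

B) *Range 1.* After a shift these are 0-1 variables. By (4), the non-trivial constraints on them are binary clauses of degree 1, each with a head. No single literal is in $S^*$, since the bounds are best.

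Suppose that these clauses are unsatisfiable. By [1], their implication graph has paths from $\bar\ell$ to $\ell$ and from $\ell$ to $\bar\ell$, for some literal $\ell$. Take a shortest path from $\bar\ell$ to $\ell$. If it has three or more edges, the clause of the second edge can be cut, on a head, with the clause of the first or the third edge. There is no further clash, because the vertices are distinct. The result is a single literal or an edge that shortens the path, and both are impossible.

So the path has two edges, given by clauses on $\{\ell,\mu\}$ and $\{\ell,\bar\mu\}$. Neither $\mu$ nor $\bar\mu$ is a head there, as otherwise we could derive $\ell$. The same argument applies to $\bar\ell$. Hence $S^*$ contains clauses
$$\ell+a\mu,\qquad \ell+a'\bar\mu,\qquad \bar\ell+c\nu,\qquad \bar\ell+c'\bar\nu .$$
The variables of $\mu$ and $\nu$ differ, or a cut on $\ell$ would give a single literal. By symmetry assume $a\le c$, so that $a\mid c$. Cuts on $\ell$ give $\mu+(c/a)\nu$ and the reduced form of $a'\bar\mu+c\nu$. Their cut is $\nu$, which is impossible. So the clauses are satisfiable, and we let $M$ satisfy them.

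C) *Range $W\ge2$.* A value for the next variable $x$ is *admissible* if it satisfies the constraints of $S^*$ on $x$ and the assigned variables. The admissible values form an interval. We choose one strictly between $l_x$ and $u_x$ whenever possible. It remains to show that the interval is not empty.

Suppose that it is empty, and let $\xi$ be a literal of $x$. Then some pair of constraints has no common integer solution for $x$. By (∗), they have the form
$$a\xi+\ell\ge\delta,\qquad a'\bar\xi+\ell'\ge\delta',\qquad\text{with }a,a'\ge2 .$$
By (4) and the order of assignment, $\delta\le W_\ell\le W$ and $\delta'\le W_{\ell'}\le W$. So the two constraints impose lower bounds of at most $W/2$ on $\xi$ and on $\bar\xi=W-\xi$. They are incompatible over $\mathbb Z$ only if $W$ is odd and both bounds exceed $(W-1)/2$. As $W\ge3$, this forces
$$a=a'=2,\qquad \delta=\delta'=W_\ell=W_{\ell'}=W,\qquad M(\ell)=M(\ell')=0 .$$
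In particular $b=2$.

Among the constraints $2\xi+\ell\ge W$ in $S^*$ with $W_\ell=W$ and $M(\ell)=0$, choose one whose variable $y$, the variable of $\ell$, was assigned earliest. Since $y$ received an extreme value, $\ell=1$ was not admissible. So some constraint $c\bar\ell+c'\mu\ge\varepsilon$, with $\mu$ assigned before $y$, forced $\bar\ell>W-1$.

If $c\ge2$, then $c'=1$, and by (4) this constraint forces at most $\bar\ell\ge W/2$. Hence $c=1$. Now (4) gives $\varepsilon\le W$, so $\varepsilon=W$ and $M(\mu)=0$. Eliminating $y$ yields
$$2\xi+c'\mu\ge W .$$

- C1) If $c'=1$, this constraint is in $S^*$, and $W_\mu=W$ by (4). This contradicts the choice of $y$.
- C2) If $c'>1$, then $c'$ is even, and $\xi+(c'/2)\mu\ge(W+1)/2$ is in $S^*$. Under $M$ it has no common solution with $2\bar\xi+\ell'\ge W$. This contradicts (∗).

This completes the bounded case.

For the general case we use induction on the number of variables. With no variables, an infeasible set contains a contradiction. Otherwise we may assume that $S$ is reduced and minimally infeasible, and we consider only the variables that occur in it. Let $D$ be the cone of rational vectors $d$ such that $p(d)\ge0$ for every constraint $p\ge c$ in $S$.

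If $D=\{0\}$, the rational solution set of $S$ is empty or bounded. Fourier–Motzkin elimination then derives a contradiction or both bounds for every variable. By Lemma 1, the bounded case applies.

Otherwise take a non-zero integer vector $d\in D$. Suppose that $p(d)>0$ for some constraint. By minimality the other constraints have a solution, and adding a large multiple of $d$ to it would solve $S$. Hence $p(d)=0$ for every constraint.

Choose $x$ with $|d_x|$ maximal. A constraint containing $x$ must have the form $ax+a'y\ge c$ with $ad_x=-a'd_y$. Thus $|a|\le|a'|$, which means $|a|=1$. By (∗), the constraints without $x$, together with all cuts on $x$, form an infeasible set. It has fewer variables, so it is refutable by induction. □

## 5 Examples and counterexamples

The first example is the one of [2], with arbitrary primes in place of 2 and 3.

*Example 1.* Let $p\ne q$ be primes. Take the four clauses $p\ell+q\ell'$ with $\ell\in\{x,\bar x\}$ and $\ell'\in\{y,\bar y\}$. They are infeasible, and they are all locked, so every cut is trivial. □

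Together with Theorems 2 and 3, this gives the following classification.

**Corollary 2.** *Let $\Pi$ be a set of primes. Consider the finite problems with at most two variables per constraint whose non-zero coefficients have all their prime factors in $\Pi$. VE Combine and Divide refute all infeasible problems of this class iff $|\Pi|\le1$. If $|\Pi|\ge3$, refutability in this class is undecidable, even for 0-1 problems.*

In Theorem 3 each reduced constraint with two variables has a unit coefficient. That property of the input is not sufficient for completeness.

*Example 2.* Take $p=2$ and $q=3$ in Example 1. Replace each clause $2\ell+3\ell'$ by $2\ell+z$ and $\bar z+3\ell'$, with a new variable $z$ for each clause. The only heads are on the new variables. So the only non-trivial cuts are the four original clauses, and the set is infeasible but not refutable. □

The restriction to two variables per constraint is also needed, even for coefficients $\pm1$ and $\pm2$.

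*Example 3.* Replace each clause $2\ell+3\ell'$ instead by the chain
$$z_1+2\ell,\quad \bar z_1+z_2+2\ell,\quad \bar z_2+z_3+2\ell',\quad \bar z_3+z_4+2\ell',\quad \bar z_4+2\ell',$$
with new variables for each clause. Cuts on these variables produce sums of consecutive members of a chain. A proper partial sum has a new variable with weight 1, so it is reduced, and the weights of $\ell$ and $\ell'$ in it are even. The full sum reduces to $2\ell+3\ell'$. No literal on $x$ or $y$ ever becomes a head, so this infeasible set is not refutable. □

## 6 Related work

The closest work is [2], from which we take the rules and the idea of blocking cuts by giving clauses coprime weights. That paper establishes incompleteness by an example, and does not consider the decision problem.

Subsystems of cutting planes in which additions must cancel a variable have been studied as models of pseudo-Boolean solvers, by Vinyals et al. [12] and by Gocht, Nordström and Yehudayoff [5]. Those systems have a saturation rule, or a division rule that rounds the coefficients. Either rule can perform factoring, and the question there is the length of proofs rather than their existence. Likewise, our results do not affect the completeness of procedures such as [10, 11], which supplement cuts with search or case analysis.

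For two variables per constraint, integer feasibility is NP-complete in general [7]. Bordeaux et al. [3] prove NP-hardness results for computing fixpoints of integer bound propagation. The completeness of transitive closure with tightening for unit coefficients [6] is the special case of Theorem 3 in which all exponents are 0. De Vlas [13] gives a polynomial algorithm for constraints $c^{a_1}x-c^{a_2}y\le b$ with a fixed base $c$. Theorem 3 allows both sign patterns, but it concerns derivability by the two rules and makes no claim about running time. Fact (∗) is the exact projection criterion of the Omega test [11].

The coding of counters by prime exponents goes back to Minsky [9], and the use of residue-wise affine maps to Conway [4]. Rule (1) is resolution in which factoring is available only through a common divisor of all the weights. In this respect our results resemble the undecidability of propositional linear logic [8], where contraction is also restricted. We do not use that theorem.

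## 7 Conclusions and further work

No algorithm recognizes the problems on which non-eliminating combinations can be avoided. This is so already for three 0-1 variables, and for 0-1 problems with two variables per constraint. For finite problems with two variables per constraint and coefficients from a single base, such combinations are never needed.

We have not settled two cases. The first is whether refutability is decidable for two variables per constraint and exactly two primes. The proof of Theorem 2 uses two exponents to hold a number and its image, and needs a third prime for the check.

The second is whether the rules are complete for clauses of arbitrary width in their standard representation, with all weights equal to 1. Example 3 shows that they are incomplete once weight 2 is allowed. Our arguments do not extend to the standard representation, since there every literal of every input clause is a head.
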